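\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\XF}{\mathfrak{X}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\PB}{\mathbb{P}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\CB}{\mathbb{C}}
\newcommand{\DB}{\mathbb{D}}
\newcommand{\ZB}{\mathbb{Z}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\GC}{\mathcal{G}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Disintegration rates on metric spheres]{Disintegration rates on metric spheres,\\ with applications to bottleneck matching\\ on the Brownian sphere and in Liouville quantum gravity}
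\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exponent of the random bottleneck matching problem on the Brownian sphere and on the Liouville quantum gravity spheres. On the Brownian sphere, the $\infty$-Wasserstein distance between the volume measure and the empirical measure of $n$ independent points is $n^{-3/20+o(1)}$ in probability, although balls of radius $n^{-1/4+o(1)}$ about these points already cover the space. On the quantum sphere with parameter $\gamma\in(0,2)$ and Hausdorff dimension $D_\gamma$, the distance is $n^{-1/\theta+o(1)}$ in probability, where $\theta=\max\{2D_\gamma-2,\,(1+\gamma^2/4)D_\gamma\}$. The first term comes from long curves and is the larger for small $\gamma$. The second comes from narrow necks and is the larger for $\gamma\geq\sqrt2$. These results follow from a formula valid for every geodesic topological $2$-sphere that has a uniform volume exponent and a neck exponent. Its proof uses an isoperimetric criterion for the disintegrability property of Fill and MacDonald. We also prove their conjecture that asymptotic disintegrability is equivalent to asymptotic average-case approximability, and show that the rates agree up to absolute constants.
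\end{abstract}

\maketitle

\section{Introduction}

The bottleneck matching problem asks how far mass must travel, at worst, when a probability measure is shared equally among the points of a random sample. Let $(\XF,d,\mu)$ be a metric Polish probability space, let $X_1,X_2,\dots$ be i.i.d.\ with distribution $\mu$, and put $\hat\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. Following Fill and MacDonald \cite{FM}, call the space \emph{$(n,\epsilon,r)$-disintegrable} if, with probability at least $1-\epsilon$, one can write
\begin{equation}\label{eq:dis}
\mu=\frac1n\sum_{i=1}^n\mu_i,\qquad\text{with $\mu_i$ a probability measure on the closed ball $B(X_i,r)$.}
\end{equation}
The space is \emph{asymptotically disintegrable with rate $(\epsilon(n),r(n))$} if this holds for all large $n$, where $\epsilon(n),r(n)\to0$. The least radius in \eqref{eq:dis} is the distance $W_\infty(\mu,\hat\mu_n)$, the infimum over couplings of the essential supremum of $d$. Its two-sample counterpart is the bottleneck matching length
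\[
M_n:=\min_{\sigma}\max_{1\leq i\leq n}d(X_i,X'_{\sigma(i)}),
\]
where $X_1',X_2',\dots$ is an independent sample and $\sigma$ ranges over permutations.

For smooth spaces the problem is well understood. On $[0,1]^D$, the distance has order $n^{-1/2}(\ln n)^{3/4}$ when $D=2$, by Leighton and Shor \cite{LS}, and order $(\ln n/n)^{1/D}$ when $D\geq3$, by Shor and Yukich \cite{SY}. The upper bounds extend to Lipschitz domains \cite{GTS} and closed manifolds \cite{GGHS}, and the leading term on the square was recently identified \cite{COP,COPW}. In all these cases the power of $n$ is the one at which the balls first cover the space. Fill and MacDonald, who reduce the cube to an interval, obtain the exponent $1/(2D)$ and ask about the gap between this and $1/D$.

We show that on the standard models of random surfaces the true exponent lies strictly inside that gap, and we compute it. The \emph{Brownian sphere}, which is the scaling limit of uniform random quadrangulations \cite{LG,Mi}, is a topological $2$-sphere of Hausdorff dimension $4$. For it we obtain
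\[
W_\infty(\mu,\hat\mu_n)=n^{-3/20+o(1)}\qquad\text{in probability.}
\]
Covering alone would give the exponent $1/4$, and the sampling error across a macroscopic closed curve would give $1/6$. The decisive obstruction is a rare region of mass about $r^{4/3}$, attached to the rest of the sphere by a neck of diameter $r$.

We now state the results in the order in which they are proved. In Section \ref{sec:criterion} we establish the tool behind our upper bounds. Write $A^r:=\{x:d(x,A)\leq r\}$. When $\mu$ has full support, let $I(r)$ be the largest number in $[0,\frac12]$ such that
\begin{equation}\label{eq:I}
\mu(A^r\setminus A)\geq I(r)\sqrt{\mu(A^r)}\qquad\text{for every nonempty Borel set $A$ with $\mu(A^r)\leq\tfrac12$.}
\end{equation}

\begin{proposition}\label{prop:criterion}
There are absolute constants $C,c>0$ such that, for every metric Polish probability space whose measure has full support, every $n\geq2$ and every $r>0$:
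\begin{enumerate}
\item[{\rm (i)}] if the space is $(n,\frac1{100},r)$-disintegrable, then $nI(r)^2\geq10^{-3}$;
\item[{\rm (ii)}] if $nI(r)^2\geq C(\ln n)^2$, then the space is $(n,e^{-cnI(r)^2},14r)$-disintegrable.
\end{enumerate}
\end{proposition}

No doubling condition or system of coordinates is assumed, so the criterion can be used on very irregular spaces. In Section \ref{sec:spheres} we apply it to spheres, where two exponents determine the answer.

\begin{definition}\label{def:sphere}
A \emph{metric sphere} is a geodesic metric space homeomorphic to the $2$-sphere, equipped with a Borel probability measure $\mu$. It has \emph{volume exponent} $D\in(0,\infty)$ if $\mu(B(x,r))=r^{D+o(1)}$ as $r\to0$, uniformly in $x$. It has \emph{neck exponent} $\beta\geq0$ if
\[
v(s):=\sup\{\mu(U):U\text{ open},\ \mu(U)\leq\tfrac12,\ \diam\partial U\leq s\}=s^{\beta+o(1)}\qquad\text{as }s\to0.
\]
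\end{definition}

\begin{theorem}\label{thm:spheres}
Consider a metric sphere with volume exponent $D$ and neck exponent $\beta$, and set
\[
\theta:=2D-\min\{2,\beta\}.
\]
\begin{enumerate}
\item[{\rm (i)}] If $0<a<1/\theta$, there is $c>0$ such that the space is asymptotically disintegrable with rate $(\exp(-n^c),n^{-a})$.
\item[{\rm (ii)}] If $a>1/\theta$, then $\PB(W_\infty(\mu,\hat\mu_n)\leq n^{-a})\to0$ and $\PB(M_n\leq n^{-a})\to0$.
\end{enumerate}
Consequently both $W_\infty(\mu,\hat\mu_n)$ and $M_n$ equal $n^{-1/\theta+o(1)}$ in probability.
\end{theorem}

The main purpose of \eqref{eq:dis} in \cite{FM} is that it implies
\begin{equation}\label{eq:avg}
\bigg|\int f\,d\mu-\int f\,d\hat\mu_n\bigg|\leq\frac rn\sum_{i=1}^n\|f\|_{\mathrm{Lip},B(X_i,r)}\qquad\text{for all Lipschitz $f:\XF\to\RB$,}
\end{equation}
where the norms are the Lipschitz constants of $f$ on the balls. A space is \emph{$(n,\epsilon,r)$-average-case approximable} if \eqref{eq:avg} holds on an event of probability at least $1-\epsilon$, and the asymptotic version is defined as before. In Section \ref{sec:avg} we prove the converse implication. This settles \cite[Conjecture 6.2]{FM} and shows that our exponents are also the optimal ones for \eqref{eq:avg}.

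\begin{theorem}\label{thm:avg}
Every $(n,\epsilon,r)$-average-case approximable metric Polish probability space is $(n,3\epsilon,16r)$-disintegrable. In particular, asymptotic average-case approximability and asymptotic disintegrability are equivalent.
\end{theorem}

Section \ref{sec:examples} contains our main result. For $\gamma\in(0,2)$, the unit-area \emph{$\gamma$-quantum sphere} is the random metric sphere of Liouville quantum gravity. We write $D_\gamma$ for its Hausdorff dimension, which is often denoted by $d_\gamma$. The case $\gamma=\sqrt{8/3}$ is the Brownian sphere.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,2)$. Almost surely, the $\gamma$-quantum sphere has volume exponent $D_\gamma$ and neck exponent $(1-\gamma^2/4)D_\gamma$. Hence, for almost every realisation of the surface, the conclusions of Theorem \ref{thm:spheres} hold with
\begin{equation}\label{eq:theta}
\theta=\max\Big\{2D_\gamma-2,\ \Big(1+\frac{\gamma^2}{4}\Big)D_\gamma\Big\}.
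\end{equation}
The first term is strictly larger for all sufficiently small $\gamma$, and the second is strictly larger for all $\gamma\in[\sqrt2,2)$. For the Brownian sphere, $\theta=20/3$.
\end{theorem}

We know of no earlier determination of the bottleneck matching exponent on these surfaces. The volume estimate in Theorem \ref{thm:main} is due to Ang, Falconet and Sun \cite{AFS}. The value of the neck exponent is the one suggested by Jain and Mathur's count of ``baby universes'' in the physics literature \cite{JM}. The closest rigorous results that we know concern short cycles around a distinguished point of the infinite quadrangulation \cite{LL} and of the Brownian plane \cite{Ri}. For matching we need the worst neck anywhere on the surface. Section \ref{sec:wp} compares the resulting $W_p$ bounds with the general ones in the literature, and Section \ref{sec:conclusion} lists open problems, among them the removal of the $o(1)$ terms.

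\section{An isoperimetric criterion for disintegrability}\label{sec:criterion}

In this section $C$ and $c$ denote absolute positive constants. By \cite[Theorem 2.4 and (3.2)]{FM}, a form of the Hall--Strassen theorem, \eqref{eq:dis} is possible if and only if
\begin{equation}\label{eq:hall}
\hat\mu_n(A)\leq\mu(A^r)\qquad\text{for every set $A$ of sample points.}
\end{equation}
Both conditions are equivalent to $W_\infty(\mu,\hat\mu_n)\leq r$. Indeed, \eqref{eq:dis} provides the coupling $n^{-1}\sum_i\mu_i\times\delta_{X_i}$. Conversely, $W_\infty(\mu,\hat\mu_n)\leq r$ gives \eqref{eq:hall} for every radius larger than $r$, and hence for $r$.

As in \cite{LS}, the task is to bound the sampling error of every set by the size of its boundary. We first work on a finite graph with vertex set $V$, where $m:=|V|\geq2$, carrying a strictly positive probability measure $\nu$. For $S\subseteq V$, let $\partial^-S$ be the set of vertices of $S$ with a neighbour outside $S$, and let $\partial S:=\partial^-S\cup\partial^-(V\setminus S)$. We assume that, for some $I>0$,
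\begin{equation}\label{eq:graphiso}
\nu(\partial^-S)\geq I\sqrt{\nu(S)}\qquad\text{whenever }\nu(S)\leq\tfrac12.
\end{equation}
In particular, the graph is connected.

The first lemma says that such a graph can be quantised at the two-dimensional rate in every pseudometric. It is similar in spirit to the passage from Faber--Krahn inequalities to higher eigenvalues in \cite{GY}.

\begin{lemma}\label{lem:quant}
Assume \eqref{eq:graphiso}. Let $\delta$ be a pseudometric on $V$, and put $w(x):=\max_{y\sim x}\delta(x,y)$ and $\bar w:=\sum_x\nu_xw(x)$. For every integer $k\geq4$ there is a set $Z$ of at most $k$ vertices with
\[
\sum_x\nu_x\,\delta(x,Z)^2\leq\frac{2^{14}\bar w^2}{kI^2}.
\]
\end{lemma}

\begin{proof}
If $\bar w=0$, then $\delta$ vanishes. Otherwise define a probability measure by $\lambda_x:=\frac12\nu_x(1+w(x)/\bar w)$. In this proof, balls are closed $\delta$-balls. Let $s_k(x)$ be the least $t\geq0$ with $\lambda(B(x,t))\geq1/k$. The function $s_k$ is $1$-Lipschitz, and it vanishes identically for large $k$. We claim that
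\begin{equation}\label{eq:coarea}
s_k(z)^2\,\nu\big(B(z,s_k(z)/3)\big)\leq\frac{9\bar w^2}{k^2I^2}\qquad(z\in V).
\end{equation}
Suppose that $s:=s_k(z)>0$ and let $O:=\{x:\delta(z,x)<s\}$. Since $\lambda(O)<1/k$, we have $\nu(O)\leq\frac12$ and $\sum_{x\in O}\nu_xw(x)\leq2\bar w/k$. A vertex $x$ belongs to $\partial^-B(z,t)$ only if $\delta(z,x)\leq t<\delta(z,x)+w(x)$. Therefore
\[
\frac{2s}3\,I\sqrt{\nu(B(z,s/3))}\leq\int_{s/3}^s\nu(\partial^-B(z,t))\,dt\leq\frac{2\bar w}{k},
\]
which proves \eqref{eq:coarea}.

We next use a greedy selection. Given $U\subseteq V$ and an integer $l$, scan $U$ in order of increasing $s_l$, and select $x$ if $B(x,s_l(x))$ is disjoint from the balls of the vertices already selected. At most $l$ vertices are selected, and each $x\in U$ is within $2s_l(x)$ of one of them.

Apply this with $l=128k$ and $U=\{x:s_k(x)>8s_l(x)\}$. Each $x\in U$ has a selected $z$ with $\delta(x,z)\leq s_k(x)/4$. It follows that $s_k(x)\leq\frac43s_k(z)$ and $x\in B(z,s_k(z)/3)$. By \eqref{eq:coarea},
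\[
\sum_{x\in U}\nu_xs_k(x)^2\leq128k\cdot\frac{16}9\cdot\frac{9\bar w^2}{k^2I^2}=\frac{2^{11}\bar w^2}{kI^2}.
\]
Outside $U$ we have $s_k^2\leq64s_l^2$. Thus $q_k:=k\sum_x\nu_xs_k(x)^2$ satisfies $q_k\leq\frac12q_{128k}+2^{11}\bar w^2/I^2$. Iteration gives $q_k\leq2^{12}\bar w^2/I^2$. The greedy selection with $U=V$ and $l=k$ now supplies $Z$.
\end{proof}

Define
\[
\FC:=\big\{\pm\mathbf 1_S/\nu(\partial S):0<\nu(S)\leq\tfrac12\big\},\qquad|\nabla f|(x):=\max_{y\sim x}|f(x)-f(y)|.
\]
Every $f\in\FC$ satisfies
\begin{equation}\label{eq:class}
\|f\|_{L^2(\nu)}\leq1/I,\qquad\sum_x\nu_x|\nabla f|(x)=1.
\end{equation}
To bound the Gaussian process indexed by $\FC$, we replace its maximiser by the part that is linear in the Gaussian variables. This device comes from the theory of $K$-convexity \cite{Pi}.

\begin{lemma}\label{lem:gauss}
Assume \eqref{eq:graphiso}, and let $g$ be a standard Gaussian vector in $\RB^V$. Then
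\[
\EB\max_{f\in\FC}\sum_x\sqrt{\nu_x}\,g_xf(x)\leq\frac{C\ln m}{I}.
\]
\end{lemma}

\begin{proof}
Let $f_g$ be the first maximiser in a fixed ordering of $\FC$. Put $\Phi(x):=\EB[f_g(x)g]\in\RB^V$, and let $T$ be the matrix with rows $\sqrt{\nu_x}\,\Phi(x)$. The expectation to be bounded equals $\tr T$, which is at most the sum of the singular values $\sigma_1\geq\dots\geq\sigma_m$ of $T$. For unit vectors $u,u'$, the first part of \eqref{eq:class} gives $\langle u,Tu'\rangle\leq I^{-1}\EB|\langle g,u'\rangle|$. Hence $\sigma_1\leq1/I$.

Let $k$ range over the powers of $2$ with $4\leq k\leq m/4$. Let $P_k$ be the orthogonal projection onto the span of the right singular vectors with indices $2k<i\leq4k$. These projections have mutually orthogonal ranges. Apply Lemma \ref{lem:quant} to the pseudometric $|P_k(\Phi(x)-\Phi(y))|$, and write $w_k$ and $\bar w_k$ for the associated quantities.

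Replace row $x$ of $TP_k$ by $\sqrt{\nu_x}P_k\Phi(z)$, where $z$ is a nearest point of $Z$ to $x$. The resulting matrix has rank at most $k$. On the other hand, $TP_k$ has $2k$ singular values that are at least $\sigma_{4k}$. By the Eckart--Young theorem, $k\sigma_{4k}^2\leq2^{14}\bar w_k^2/(kI^2)$. Grouping the indices $4k\leq i<8k$, we obtain
\begin{equation}\label{eq:trace}
\tr T\leq15\sigma_1+\sum_k4k\sigma_{4k}\leq\frac1I\Big(15+2^9\sum_k\bar w_k\Big).
\end{equation}

For each $k$ and $x$, choose a neighbour $y$ of $x$ and a deterministic unit vector $u_{k,x}$ in the range of $P_k$ with $w_k(x)=\langle\Phi(x)-\Phi(y),u_{k,x}\rangle$. Then
\[
w_k(x)\leq\EB\big[|\nabla f_g|(x)\,|\langle g,u_{k,x}\rangle|\big].
\]
With $G_x:=\sum_k|\langle g,u_{k,x}\rangle|$, the second part of \eqref{eq:class} gives $\sum_k\bar w_k\leq\EB\max_xG_x$. For fixed $x$, the variables $\langle g,u_{k,x}\rangle$ are independent standard normals, and there are at most $\log_2m$ of them. So $\EB e^{G_x}\leq(2\sqrt e)^{\log_2m}\leq m^2$, and Jensen's inequality gives $\EB\max_xG_x\leq3\ln m$. Substituting in \eqref{eq:trace} completes the proof.
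\end{proof}

To return to $\XF$ we use the following \emph{discretisation at scale $r$}. Let $V$ be a maximal subset of $\supp\mu$ with mutual distances greater than $2r$; it will be finite whenever we use it. Assign each point of $\supp\mu$ to a nearest point of $V$, breaking ties in a fixed order. The resulting cells satisfy
\[
B(x,r)\cap\supp\mu\subseteq C_x\subseteq B(x,2r).
\]
Put $\nu_x:=\mu(C_x)$ and $\hat\nu_x:=\hat\mu_n(C_x)$.

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
(i) Take $A$ as in \eqref{eq:I}, and put $a:=\mu(A)$ and $b:=\mu(A^r)$. When \eqref{eq:dis} holds, $A^r$ contains a sample point and $\hat\mu_n(A)\leq b$. The first fact gives $nb\geq0.99$. If $a\leq b/2$, then $(b-a)/\sqrt b\geq0.49/\sqrt n$.

Otherwise let $Y:=\hat\mu_n(A)-a$, which has variance $\sigma^2=a(1-a)/n\geq b/(4n)$. We have $\EB Y^4\leq3\sigma^4+\sigma^2/n^2\leq8\sigma^4$, so H\"older's inequality gives $\EB Y_+=\frac12\EB|Y|\geq0.17\sigma$. Since $Y\leq b-a$ outside an event of probability at most $\frac1{100}$, we also have $\EB Y_+\leq b-a+0.1\sigma$. Hence $(b-a)/\sqrt b\geq0.035/\sqrt n$, and (i) follows.

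(ii) Write $I=I(r)$ and $L=nI^2$. Taking $A$ to be a point in \eqref{eq:I} shows that every ball of radius $r$ has mass at least $I^2$. Discretise at scale $r$. Then $\nu_x\geq I^2$ and $m=|V|\leq n$. If $m=1$ the diameter is at most $4r$, so assume $m\geq2$. Join distinct points of $V$ whose distance is at most $5r$.

We check \eqref{eq:graphiso}. Let $0<\nu(S)\leq\frac12$, and let $A$ be the union of the cells indexed by $S\setminus\partial^-S$. If $A$ is empty, then $\nu(\partial^-S)=\nu(S)\geq I\sqrt{\nu(S)}$. Otherwise $A^r$ lies in the union of the cells indexed by $S$. Since $(t-\mu(A))/\sqrt t$ increases with $t$,
\[
\frac{\nu(\partial^-S)}{\sqrt{\nu(S)}}=\frac{\nu(S)-\mu(A)}{\sqrt{\nu(S)}}\geq\frac{\mu(A^r)-\mu(A)}{\sqrt{\mu(A^r)}}\geq I.
\]

Let $\Xi:=\max_{f\in\FC}\int f\,d(\hat\nu-\nu)$ and $R:=\max_x\hat\nu_x/\nu_x$. Since $L\leq n\nu_x$, the binomial moment generating function gives $\EB\exp(L\hat\nu_x/\nu_x)\leq e^{2L}$. Thus $\EB R\leq2+(\ln m)/L\leq3$. Gaussian symmetrisation, the contraction principle applied conditionally on the sample \cite[Chapters 4 and 6]{LT}, and Lemma \ref{lem:gauss} yield
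\[
\EB\Xi\leq\sqrt{\frac{2\pi}n}\,\EB\max_{f\in\FC}\sum_x\sqrt{\hat\nu_x}\,g_xf(x)\leq\sqrt{\frac{2\pi}n}\,\EB\sqrt R\cdot\frac{C\ln m}I\leq\frac{C'\ln n}{\sqrt L}.
\]
The members of $\FC$ have variance and supremum norm at most $I^{-2}$. By Talagrand's inequality in Bousquet's form \cite[Theorem 12.5]{BLM}, with probability at least $1-e^{-t}$ we have
\[
\Xi\leq2\EB\Xi+C\big(\sqrt{t/L}+t/L\big).
\]
Take $t$ to be a small multiple of $L$. Chernoff's bound also gives $\PB(\hat\nu_x<\nu_x/2\text{ for some }x)\leq ne^{-L/8}$. So, if the constant in the hypothesis is large enough, then with probability at least $1-e^{-cL}$,
\begin{equation}\label{eq:good}
\hat\nu\geq\tfrac12\nu\qquad\text{and}\qquad|\hat\nu(S)-\nu(S)|\leq\tfrac12\nu(\partial S)\quad\text{for all }S\subseteq V.
\end{equation}
Here sets of mass greater than $\frac12$ are handled by taking complements.

Assume \eqref{eq:good}, and let $S_j$ be the set of vertices within $j$ edges of $S$. Since $\partial S_1\subseteq S_2\setminus S$,
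\[
\hat\nu(S_2)\geq\nu(S_1)-\tfrac12\nu(S_2\setminus S)+\tfrac12\nu(S_2\setminus S_1)\geq\nu(S).
\]
The Hall--Strassen theorem gives $W_\infty(\nu,\hat\nu)\leq10r$. Each of $W_\infty(\mu,\nu)$ and $W_\infty(\hat\nu,\hat\mu_n)$ is at most $2r$, so $W_\infty(\mu,\hat\mu_n)\leq14r$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Metric spheres}\label{sec:spheres}

Fix a metric sphere with volume exponent $D$ and neck exponent $\beta$. Constants may now depend on the space and on an auxiliary parameter $\eta>0$. The measure has full support and no atoms. Also $D\geq2$, because the lower bound on volumes bounds the Hausdorff dimension by $D$, while the topological dimension is $2$.

We need two topological facts.
\begin{enumerate}
\item[(T1)] Identify $\XF$ with the round sphere by a homeomorphism. For small $s$, every set of $d$-diameter at most $s$ lies in a closed cap $\Omega$ with $\mu(\Omega)<\frac12$, whose diameter tends to $0$ uniformly with $s$. The complement of $\Omega$ is connected.
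\item[(T2)] If a finite union of disjoint closed subsets of the sphere separates two points, then one of these subsets does.
\end{enumerate}
The first follows from compactness. The second follows by induction from Janiszewski's theorem for two disjoint closed sets \cite[Chapter V]{Ne}.

\begin{proposition}\label{prop:iso}
As $r\to0$, we have $I(r)\geq r^{\theta/2+o(1)}$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and put $b:=\max\{0,\min\{2,\beta\}-\eta\}$. For a compact set $K$, let $\operatorname{sep}(K)$ be the $(\mu\times\mu)$-measure of the pairs of points lying in different components of $\XF\setminus K$. We first show that
\begin{equation}\label{eq:sep}
\operatorname{sep}(K)\leq Cs^b\qquad\text{whenever }\diam K\leq s.
\end{equation}
It suffices to treat small $s$. Choose $\Omega\supseteq K$ as in (T1), and let $U$ be the union of the components of $\XF\setminus K$ other than the one containing $\XF\setminus\Omega$. Then $U$ is open, $\mu(U)\leq\frac12$ and $\partial U\subseteq K$. Every separated pair has a member in $U$, so $\operatorname{sep}(K)\leq2v(s)$. This gives \eqref{eq:sep}.

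Now take $A$ as in \eqref{eq:I}, with $r$ small. The nonempty compact set $F:=\{x:d(x,A)=r/2\}$ separates $A$ from $\XF\setminus A^r$. Choose a maximal subset $\{x_1,\dots,x_k\}$ of $F$ with mutual distances greater than $r/4$. The balls $B(x_i,r/4)$ cover $F$ and lie in $A^r\setminus A$. The balls $B(x_i,r/8)$ are disjoint, so
\begin{equation}\label{eq:collar}
\mu(A^r\setminus A)\geq ckr^{D+\eta}.
\end{equation}

Balls in a geodesic space are connected. Hence each component $K_j$ of $\bigcup_iB(x_i,r/4)$ is a union of $k_j$ of these balls, where $\sum_jk_j=k$ and $\diam K_j\leq k_jr$. By (T2), each pair in $A\times(\XF\setminus A^r)$ is separated by some $K_j$. Since $b\leq2$, \eqref{eq:sep} gives
\begin{equation}\label{eq:enclosed}
\tfrac12\mu(A)\leq\sum_j\operatorname{sep}(K_j)\leq Cr^b\sum_jk_j^b\leq Cr^bk^2.
\end{equation}

If $\mu(A)\geq\frac12\mu(A^r)$, then \eqref{eq:collar} and \eqref{eq:enclosed} bound the ratio $\mu(A^r\setminus A)/\sqrt{\mu(A^r)}$ below by $cr^{D+\eta-b/2}$. Otherwise this ratio is at least $\sqrt{\mu(A^r\setminus A)/2}\geq cr^{(D+\eta)/2}$. Since $\theta\geq2D-2\geq D$, both bounds are at least $cr^{\theta/2+2\eta}$.
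\end{proof}

The next lemma exhibits sets that attain this exponent.

\begin{lemma}\label{lem:sets}
For small $r$ there are open sets $U_r$ such that $\tau_r:=\mu(U_r)(1-\mu(U_r))$ satisfies
\[
\mu\big((\partial U_r)^r\big)\leq r^{\theta/2+o(1)}\sqrt{\tau_r}.
\]
Moreover, $\tau_r=r^{\beta+o(1)}$ if $\beta<2$, and $\tau_r$ is a positive constant if $\beta\geq2$.
\end{lemma}

\begin{proof}
If $\beta<2$, choose $U_r$ in the definition of $v(r)$ with $\mu(U_r)\geq v(r)/2$. Then $(\partial U_r)^r$ lies in a ball of radius $2r$, and $D-\beta/2=\theta/2$.

If $\beta\geq2$, identify $\XF$ with the round sphere and join consecutive points of a fine subdivision of the equator by $d$-geodesics. The resulting closed curve has finite length and is uniformly close to the equator. It is therefore homotopic to the equator in the complement of two polar caps, and so it separates these caps. Let $U_r=U$ be the component of its complement containing the northern cap. The set $(\partial U)^r$ is covered by $O(1/r)$ balls of radius $2r$. Its mass is thus at most $r^{D-1+o(1)}$, and $D-1=\theta/2$.
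\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spheres}]
For (i), put $r=n^{-a}/14$. Proposition \ref{prop:iso} gives $nI(r)^2\geq n^{1-a\theta+o(1)}$, so Proposition \ref{prop:criterion}(ii) applies.

For (ii), put $r=n^{-a}$, $U=U_r$, $N=(\partial U)^r$ and $\sigma_n=\sqrt{\tau_r/n}$. If $\beta<2$, then $\beta<\theta$, and by monotonicity in $a$ we may assume that $a\beta<1$. In either case $n\tau_r\to\infty$, and Lemma \ref{lem:sets} gives
\begin{equation}\label{eq:clt}
\frac{\mu(N)}{\sigma_n}\leq n^{(1-a\theta)/2+o(1)}\to0,\qquad\frac{\hat\mu_n(U)-\mu(U)}{\sigma_n}\to\mathcal N(0,1)\text{ in distribution.}
\end{equation}
Suppose that $d(x,y)\leq r$ and exactly one of $x,y$ lies in $U$. A geodesic between them meets $\partial U$, so $x\in N$. Hence $W_\infty(\mu,\hat\mu_n)\leq r$ forces $|\hat\mu_n(U)-\mu(U)|\leq\mu(N)$. By \eqref{eq:clt}, this has probability tending to $0$.

Let $\hat\mu_n'$ be the empirical measure of the second sample. In the same way, $M_n\leq r$ forces $|\hat\mu_n(U)-\hat\mu'_n(U)|\leq\hat\mu_n(N)$. This too has probability tending to $0$, because $\hat\mu_n(N)/\sigma_n\to0$ in mean.

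Finally, Birkhoff's theorem gives $M_n=W_\infty(\hat\mu_n,\hat\mu_n')$. The upper bound for $M_n$ therefore follows from (i) and the triangle inequality.
\end{proof}

\subsection{Average-case approximation bounds}\label{sec:avg}

Here $(\XF,d,\mu)$ is again an arbitrary metric Polish probability space. The point of the proof is that a sample which is likely to cover the support is unlikely to overload any cell.

\begin{proof}[Proof of Theorem \ref{thm:avg}]
We may assume $\epsilon<\frac13$. The function $\min\{1,(\min_id(\cdot,X_i)-r)_+\}$ vanishes on every $B(X_i,r)$. So when \eqref{eq:avg} holds its integral is zero, and these balls cover $\supp\mu$. Discretise at scale $r$. It follows that $|V|\leq n$, and that all cells are occupied with probability at least $1-\epsilon$. Multinomial counts are negatively associated \cite{JP}, so $1-\epsilon\leq\prod_x(1-(1-\nu_x)^n)$. Therefore
\[
\sum_x(1-\nu_x)^n\leq-\ln(1-\epsilon)\leq2\epsilon.
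\]
The event $\hat\nu_x>4\nu_x$ is empty unless $\nu_x<\frac14$. In that case Chernoff's inequality bounds its probability by $e^{-2n\nu_x}\leq(1-\nu_x)^n$. Cells have diameter at most $4r$. Thus, with probability at least $1-3\epsilon$, we have both \eqref{eq:avg} and
\begin{equation}\label{eq:load}
\hat\mu_n(E)\leq4\mu(E^{4r})\qquad\text{for every Borel set }E.
\end{equation}

Work on this event, and let $A$ be a nonempty set of sample points. Put $u:=d(\cdot,A)/r$ and $f:=\min\{1,(11-u)_+/9\}$. Then $r\|f\|_{\mathrm{Lip},B(x,r)}\leq\frac19\mathbf 1_{\{1<u<12\}}(x)$. Since $f\geq\frac19$ on $\{u\leq10\}$, \eqref{eq:avg} gives
\[
\hat\mu_n(A)-\tfrac19\hat\mu_n(10<u<12)\leq\int\big(f-\tfrac19\mathbf 1_{\{1<u<12\}}\big)\,d\hat\mu_n\leq\int f\,d\mu.
\]
By \eqref{eq:load}, and because $f\leq\frac59$ on $\{u\geq6\}$,
\[
\hat\mu_n(A)\leq\int\big(f+\tfrac49\mathbf 1_{\{6\leq u\leq16\}}\big)\,d\mu\leq\mu(A^{16r}).
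\]
This is \eqref{eq:hall} with radius $16r$. The other direction of the asymptotic equivalence is \cite[Proposition 3.8]{FM}.
\end{proof}

\section{Examples: the quantum spheres and the Brownian sphere}\label{sec:examples}

Fix $\gamma\in(0,2)$, and write $D=D_\gamma$ and $\beta=(1-\gamma^2/4)D$. We compute the neck exponent for the Gaussian free field and then transfer it to the sphere.

\subsection{The free field, its measure and its metric}

Write $\DB(z,t)$ for the open Euclidean disc, and $\DB=\DB(0,1)$. Let $h$ be the whole-plane Gaussian free field with average zero on the unit circle. Its covariance on $\DB$ is $-\ln|z-w|$. Let $h_t(z)$ be its average on $\partial\DB(z,t)$, and let $\mu_h$ and $d_h$ be the associated quantum measure \cite{DS} and metric \cite{DDDF,GM}. Put
\[
h^{z,t}:=h(z+t\,\cdot)-h_t(z),\qquad m(z,t):=t^{2+\gamma^2/2}e^{\gamma h_t(z)}.
\]
We use the following known facts.
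\begin{enumerate}
\item[(F1)] Almost surely $\mu_h$ is locally finite, has no atoms and has full support, and $d_h$ is a length metric inducing the Euclidean topology. Masses and lengths within an open set are determined by the field there. Adding a continuous function $\varphi$ to the field multiplies the measure by $e^{\gamma\varphi}$ and the length element by $e^{\gamma\varphi/D}$. For fixed $z$ and $t$, the field $h^{z,t}$ has the law of $h$, and almost surely
\[
\mu_h(z+tE)=m(z,t)\,\mu_{h^{z,t}}(E),\qquad d_h(z+tx,z+ty)=m(z,t)^{1/D}d_{h^{z,t}}(x,y)
\]
for all Borel sets $E$ and all $x,y$ \cite{DS,GM}.
\item[(F2)] We have $\EB\mu_h(\DB)^q<\infty$ for $0<q<4/\gamma^2$ (see \cite{RV1}). For some $c>0$, we have $\PB(\mu_h(\DB(0,\frac12))>y)\sim cy^{-4/\gamma^2}$ as $y\to\infty$ \cite{RV2}.
\item[(F3)] Let $K_1,K_2$ be disjoint compact connected sets, neither a point, in a connected open set $O$. The infimum of the $d_h$-lengths of paths in $O$ from $K_1$ to $K_2$ has finite moments of all positive and negative orders \cite[Proposition 3.1]{DFGPS}.
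\item[(F4)] There is $\chi>0$ such that almost surely $d_h(z,w)\leq C|z-w|^\chi$ on $\DB$, with $C$ random \cite[Theorem 1.7]{DFGPS}.
\item[(F5)] Almost surely, the $d_h$-ball of radius $r$ about $z$ has $\mu_h$-mass $r^{D+o(1)}$ as $r\to0$, uniformly for $z$ in compact sets \cite[Theorem 1.1]{AFS}.
\end{enumerate}

From now on $t=2^{-k}$ with $k\geq2$, and $z$ ranges over the grid $\GC_t:=\frac t{50}\ZB^2\cap\DB(0,\frac12)$, which has $O(t^{-2})$ points. The variable $h_t(z)$ is centred normal with variance $\ln(1/t)$. Its covariance with the field at any point of $\DB(z,t)$ is also $\ln(1/t)$. Hence
\begin{equation}\label{eq:indep}
\EB m(z,t)=t^2,\qquad\text{and $m(z,t)$ is independent of $h^{z,t}|_{\DB}$.}
\end{equation}
We write $Y(z,t):=\mu_{h^{z,t}}(\DB)$, so that $\mu_h(\DB(z,t))=m(z,t)Y(z,t)$.

\subsection{Necks of the free field}

In this subsection, $\diam$ refers to $d_h$.

\begin{proposition}\label{prop:neckupper}
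Almost surely, for every $b\in(0,\beta)$ there is $C<\infty$ such that
\[
\mu_h(U)\leq C(\diam\partial U)^b\qquad\text{for every nonempty open }U\subseteq\DB(0,\tfrac1{20}).
\]
\end{proposition}

\begin{proof}
It suffices to treat a fixed $b$. Choose $q\in(1,4/\gamma^2)$ with $D(1-1/q)>b$. Let $\Delta(z,t)$ be the $d_h$-distance between the circles of radii $t/20$ and $t/10$ about $z$. By (F1) we have $\Delta=m^{1/D}\Lambda$, where $\Lambda$ is determined by $h^{z,t}|_\DB$. By (F3), $\Lambda$ has all negative moments. Using \eqref{eq:indep}, (F2) and H\"older's inequality, we find
\[
\EB\bigg[\frac{\mu_h(\DB(z,t))^q}{\Delta(z,t)^{D(q-1)}}\bigg]=\EB[m]\;\EB\big[Y^q\Lambda^{-D(q-1)}\big]\leq Ct^2.
\]
Multiply by $k^{-2}$ and sum over $z\in\GC_t$ and $k\geq2$. The sum is finite. So almost surely there is $C$ such that $\mu_h(\DB(z,t))^q\leq Ck^2\Delta(z,t)^{D(q-1)}$ for all $k$ and $z$. By (F4) we have $\Delta(z,t)\leq C2^{-\chi k}$, so $k^2$ is at most a constant times any prescribed negative power of $\Delta(z,t)$. Therefore
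\begin{equation}\label{eq:discs}
\mu_h(\DB(z,t))\leq C\Delta(z,t)^b\qquad\text{for all $k\geq2$ and $z\in\GC_t$.}
\end{equation}

Given $U$, choose $w,w'\in\partial U$ realising its Euclidean diameter. Choose a dyadic $t$ with $t/4\leq|w-w'|<t/2$, which forces $t\leq\frac14$, and choose $z\in\GC_t$ with $|z-w|\leq t/50$. Then $U\subseteq\DB(z,t)$, and every path from $w$ to $w'$ meets both circles in the definition of $\Delta(z,t)$. Hence $\diam\partial U\geq\Delta(z,t)$, and \eqref{eq:discs} completes the proof.
\end{proof}

For the converse, we look at discs whose circle average is the one typically seen by the measure. If such a disc has $m(z,t)\approx m$, then there are about $1/m$ of them. By the tail estimate in (F2), one of them should contain mass about $m\cdot m^{-\gamma^2/4}$, while being surrounded by a curve of length about $m^{1/D}$. The next proof makes this precise.

\begin{proposition}\label{prop:necklower}
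Almost surely, for all small $s$ there are open sets $U_s\subseteq\DB$, with Euclidean diameters tending to $0$ as $s\to0$, such that $\diam\partial U_s\leq s$ and $\mu_h(U_s)\geq s^{\beta+o(1)}$.
\end{proposition}

\begin{proof}
Put $\kappa:=2-\gamma^2/2$, and fix a small $\eta>0$ and some $q\in(1,4/\gamma^2)$. Call $z\in\GC_t$ \emph{typical} if $t^{\kappa+\eta}\leq m(z,t)\leq t^{\kappa-\eta}$. Split $\GC_t$ into at most $150^2$ classes modulo $3t\ZB^2$. Within a class, the discs $\DB(z,t)$ have disjoint closures, all contained in $\DB$.

\emph{Step 1: there are many typical points.} Under the probability measure weighted by $m(z,t)/t^2$, the variable $\ln m(z,t)$ is normal with mean $\kappa\ln t$ and variance $\gamma^2\ln(1/t)$. Thus \eqref{eq:indep} and (F2) give
\[
\EB\big[\mu_h(\DB(z,t));\ z\text{ is not typical, or }Y(z,t)>t^{-\eta}\big]\leq Ct^2\big(t^{\eta^2/8}+t^{\eta(q-1)}\big).
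\]
This is summable over $z$ and $k$, so almost surely the total mass of these exceptional discs tends to $0$ with $t$. Every other disc has a typical centre and mass at most $t^{\kappa-2\eta}$. The discs together cover $\DB(0,\frac12)$, which has positive mass. Hence, almost surely, for all large $k$ some class contains at least $t^{-\kappa+3\eta}$ typical points.

\emph{Step 2: one of them carries a large mass.} Fix a class. By the Markov property of the free field, for $z$ in this class we can write $h^{z,t}|_\DB=h_z^0+\varphi_z$. Here $\varphi_z$ is harmonic, and the $h_z^0$ are zero-boundary free fields on $\DB$, independent of each other and of all the circle averages $h_t(z')$ in the class. The variable $H_z:=\sup_{\DB(0,1/2)}|\varphi_z|$ is the supremum of a bounded Gaussian process, and its law does not depend on $z$ or $t$. So $e^{\gamma H_z}$ has all moments.

Put $Y_z^0:=\mu_{h_z^0}(\DB(0,\frac12))$. By (F1),
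\begin{equation}\label{eq:compare}
e^{-\gamma H_z}Y_z^0\leq\mu_{h^{z,t}}(\DB(0,\tfrac12))\leq e^{\gamma H_z}Y_z^0.
\end{equation}
For every $\zeta>0$ it follows that
\[
\PB(Y_z^0>y)\geq\PB\big(\mu_h(\DB(0,\tfrac12))>y^{1+\zeta}\big)-\PB(e^{\gamma H_z}>y^\zeta).
\]
By (F2), this gives $\PB(Y_z^0>y)\geq y^{-4/\gamma^2-o(1)}$ as $y\to\infty$. Take $y_t:=t^{-(\kappa-4\eta)\gamma^2/4}$, and condition on the circle averages. The probability that the class has at least $t^{-\kappa+3\eta}$ typical points, none with $Y_z^0>y_t$, is at most $\exp(-t^{-\eta+o(1)})$. By Step 1 and the Borel--Cantelli lemma, almost surely for all large $k$ there is a typical $z\in\GC_t$ with $Y_z^0>y_t$.

\emph{Step 3: the neck.} Apply (F3) to lengthwise crossings of the rectangle $(-0.75,0.75)\times(0.55,0.6)$ and of its three rotations through right angles. The four crossings form a compact connected subset of $\DB$ that separates $\DB(0,\frac12)$ from $\partial\DB$. Its diameter is at most a random variable $L(h)$ with all positive moments. By Markov's inequality and the Borel--Cantelli lemma, almost surely for all large $k$ and all $z\in\GC_t$,
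\[
L(h^{z,t})\leq t^{-\eta}\qquad\text{and}\qquad e^{\gamma H_z}\leq t^{-\eta}.
\]

Take the point $z$ from Step 2, and map the separating set for $h^{z,t}$ into $\DB(z,t)$. Let $U\subseteq\DB(z,t)$ be the component of its complement that contains $\DB(z,t/2)$. By (F1) and \eqref{eq:compare},
\[
\diam\partial U\leq m(z,t)^{1/D}t^{-\eta}\leq t^{\kappa/D-2\eta},\qquad\mu_h(U)\geq m(z,t)\,t^\eta y_t\geq t^{\kappa(1-\gamma^2/4)+6\eta}.
\]
Given a small $s$, use the largest dyadic $t$ with $t^{\kappa/D-2\eta}\leq s$. The ratio of the two exponents of $t$ tends to $\beta$ as $\eta\to0$, so letting $\eta\to0$ along a sequence proves the proposition.
\end{proof}

\subsection{The quantum sphere}

We use the construction of \cite{DKRV}, which agrees with that of \cite{DMS} by \cite{AHS}. Let
\[
\varphi(z):=-\gamma\ln|z|-\gamma\ln|z-1|+(2\gamma-4/\gamma)\ln\max\{1,|z|\}.
\]
Weight the law of $h$ by $\mu_{h+\varphi}(\CB)^{4/\gamma^2-2}$, normalised to give a probability measure. Then add to $h+\varphi$ the constant that makes the total mass equal to $1$. The metric of this field extends continuously to $0,1,\infty$, since the singularities there have strength $\gamma<2/\gamma+\gamma/2$ (see \cite{DFGPS}). The result is a metric sphere $(\XF,d,\mu)$ on $\CB\cup\{\infty\}$, the unit-area $\gamma$-quantum sphere.

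Two further known facts are needed. First, given the unmarked surface, the marked points $0,1,\infty$ are independent samples from $\mu$ \cite{DMS,AHS}. Second, for $\gamma=\sqrt{8/3}$ the space is the Brownian sphere, up to a deterministic rescaling of distances, and $D_\gamma=4$ \cite{MS,GM}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call a point \emph{regular} if it has a neighbourhood $O$ with the following two properties:
\begin{enumerate}
\item[(a)] $\mu(B(x,r))=r^{D+o(1)}$ uniformly in $x\in O$;
\item[(b)] for each $b\in(0,\beta)$ there is $C$ with $\mu(U)\leq C(\diam\partial U)^b$ for all nonempty open $U\subseteq O$.
\end{enumerate}
Regularity depends only on the metric and the measure. By (F5), and by Proposition \ref{prop:neckupper} applied to countably many translates of the field, almost surely every point of $(\CB,d_h,\mu_h)$ is regular. Weighting the law preserves almost sure statements.

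Near each point of $\CB\setminus\{0,1\}$ the function $\varphi$ is bounded. By (F1), $\mu$ is comparable to $\mu_h$ there, and $d$-lengths are comparable to $d_h$-lengths. Both metrics are length metrics inducing the same topology, so they are locally bi-Lipschitz equivalent. Thus, almost surely, all points of $\XF$ other than the three marked points are regular.

Now sample a second triple of marked points, conditionally independently of the first. Almost surely every irregular point belongs to both triples. The triples are almost surely disjoint, because $\mu$ has no atoms. Hence every point is regular.

Cover $\XF$ by finitely many of the neighbourhoods $O$. Property (a) shows that the volume exponent is $D$. Let $U$ be as in the definition of $v(s)$, with $s$ small. By (T1), $\partial U$ lies in a cap $\Omega$ of mass less than $\frac12$, contained in one of these neighbourhoods. The connected set $\XF\setminus\Omega$ avoids $\partial U$ and has mass greater than $\mu(U)$, so it is disjoint from $U$. Property (b) now gives $v(s)\leq s^{\beta+o(1)}$. For the reverse inequality, apply Proposition \ref{prop:necklower} in the translated disc $\DB(3,1)$, near which $\varphi$ is bounded. The sets it provides have mass at most $\frac12$ once $s$ is small. So the neck exponent is $\beta$, and Theorem \ref{thm:spheres} gives \eqref{eq:theta}.

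The first term in \eqref{eq:theta} is strictly larger if $\beta>2$, and the second if $\beta<2$. By \cite{DGo} and \cite{DGw}, we have $D_\gamma\geq2+c\gamma^{4/3}/\ln(1/\gamma)$ for small $\gamma$, and hence $\beta>2$ for small $\gamma$. By \cite[Theorem 1.2]{DGw}, $D_\gamma$ is strictly increasing, and $D_\gamma\leq\sqrt6\,\gamma$ for $\gamma\geq\sqrt{8/3}$. So $\beta<4\cdot\frac12=2$ for $\sqrt2\leq\gamma<\sqrt{8/3}$, and $\beta\leq2\sqrt6/3<2$ for $\gamma\geq\sqrt{8/3}$. Finally, for the Brownian sphere $D=4$ and $\beta=4/3$, so $\theta=20/3$.
\end{proof}

\section{Wasserstein distance rates}\label{sec:wp}

A disintegration bounds every $W_p$ by the same radius \cite[Proposition 3.6]{FM}. On metric spheres, the exponent obtained in this way becomes sharp as $p\to\infty$.

\begin{corollary}\label{cor:wp}
Under the hypotheses of Theorem \ref{thm:spheres}, for every $p\in[1,\infty)$ and $\eta>0$, with probability tending to $1$,
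\[
n^{-1/\theta-1/p-\eta}\leq W_p(\mu,\hat\mu_n)\leq n^{-1/\theta+\eta}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from $W_p\leq W_\infty$. For the lower bound we may assume that $\eta$ is small. Use the notation of \eqref{eq:clt} with $a=1/\theta+\eta$. Every coupling moves mass at least $|\hat\mu_n(U)-\mu(U)|-\mu(N)$ through a distance greater than $r$. Since $n\sigma_n\to\infty$, this mass exceeds $1/n$ with probability tending to $1$.
\end{proof}

The general bounds based on covering numbers \cite{BLG,WB} give $W_p(\mu,\hat\mu_n)\leq n^{-1/\max\{D,2p\}+o(1)}$ on these spaces, with an exponent that tends to $0$ as $p\to\infty$. Corollary \ref{cor:wp} improves on them whenever $p>\theta/2$, which on the Brownian sphere means $p>10/3$. It also shows that the dimensional rate $n^{-1/4}$ fails there for every $p>10$. We do not determine the exact exponent for finite $p$.

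\section{Conclusion and conjectures}\label{sec:conclusion}

On a metric sphere with volume and neck exponents, the rate of disintegration is set by whichever is harder to cross, a long curve or a narrow neck. Both cases occur among the quantum spheres. We have not shown that the change from one to the other happens only once.

\begin{conjecture}
The equation $(1-\gamma^2/4)D_\gamma=2$ has exactly one solution in $(0,2)$.
\end{conjecture}

Our results identify exponents only. A heuristic count suggests more on the Brownian sphere. There should be about $r^2v^{-3/2}$ necks of diameter $r$ enclosing mass at least $v$, and such a neck should obstruct \eqref{eq:dis} when $\sqrt{v/n}$ exceeds $r^4$. This predicts about $n^{-3/2}r^{-10}$ nearly independent obstructions.

\begin{conjecture}
On the Brownian sphere there is $c>0$ such that, under the joint law of the surface and the sample,
\[
\PB\big(n^{3/20}W_\infty(\mu,\hat\mu_n)\leq x\big)\to\exp(-cx^{-10})\qquad\text{for every }x>0.
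\]
\end{conjecture}

Distances in a uniform quadrangulation with $n$ faces are of order $n^{1/4}$, and $\frac14-\frac3{20}=\frac1{10}$. This suggests a discrete form of Theorem \ref{thm:main}.

\begin{conjecture}
Split the vertices of a uniform planar quadrangulation with $2n$ vertices uniformly at random into two classes of size $n$. The bottleneck matching length between the classes, in graph distance, is $n^{1/10+o(1)}$ in probability.
\end{conjecture}

\end{document}
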